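# Undecidability of Exact Termination in Additive Clustering and Qualitative Factor Analysis with Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mirkin's methods QFA-0 and QFA-1 repeatedly subtract from a similarity matrix the best fitting weighted cluster, partition, or macrostructure. The residuals tend to zero geometrically. We ask whether one can tell from the data if they ever reach zero. For weights of either sign and exact arithmetic, we prove that no algorithm can do so, even for a certain fixed, large number of units. This holds for both methods with each of the three kinds of factor, and for QFA-0 with the heuristic ADDI-S. The proof also shows that, for integer lists of a certain fixed length, it is undecidable whether repeatedly replacing every number by its absolute deviation from the mean leads to a list of zeros. In contrast, QFA-0 with optimal factors of positive weight stops within $N^5$ steps on $N$ units, although it may leave a nonzero residual.

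**Keywords:** Additive clustering; Qualitative factor analysis; Matching pursuit; Finite termination; Undecidability.

## Introduction

The additive clustering model of Shepard and Arabie (1979) represents similarities as sums of weights of overlapping clusters. Mirkin (1987) described three methods of qualitative factor analysis (QFA) that build such representations one factor at a time, and Hansen, Jaumard, and Meyer (2000) showed how to find each cluster by exact optimization. Method QFA-2, due to Trofimov, recalculates all earlier weights and is always finite. For QFA-0 and QFA-1, Mirkin proved geometric convergence. He allowed that QFA-0 might need infinitely many steps, but reported finite runs in practice. This raises the question of which matrices have a finite decomposition. We show that, when weights may have either sign, there is no effective criterion, because the methods can carry out arbitrary computations.

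Both methods are instances of what is now called matching pursuit (Mallat and Zhang 1993). Davis, Mallat, and Avellaneda (1997) found chaotic behavior in matching pursuit. Dilworth, Odell, Schlumprecht, and Zsák (2009) proved finite termination of related greedy algorithms for initial segments of the Haar basis. In clustering, Roughgarden and Wang (2016) showed that predicting the outcome of the $k$-means method, which always stops, is PSPACE-complete.

We borrow the idea of simulating a machine by a piecewise linear map from Moore (1990) and Koiran, Cosnard, and Garzon (1994), and the coding of stacks by numbers with gaps from Siegelmann and Sontag (1995). Those authors design the map to suit the machine. Here the map is given, and only the data can be chosen. Every subset of units competes at every step, and all parts of the residual tend to zero, so no permanent part of the matrix is available to hold a program.

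Part 1 defines the methods and states the main theorem. Part 2 simulates a machine by a linear system with comparisons, and Part 3 realizes that system by a symmetric relaxation process. Parts 4 and 5 find this process inside the iteration of absolute deviations and inside the QFA methods. Part 6 gives a small example.

## 1. The Methods and the Finiteness Problem

The data form a symmetric matrix $\mathbf A=\{a_{ij}\}$ on $N$ units. Its diagonal is ignored, and $(\mathbf A,\mathbf B)=\sum_{i\ne j}a_{ij}b_{ij}$. A cluster $S$ of at least two units has the Boolean matrix $\mathbf R(S)$ with ones on $S\times S$. Following Mirkin, we consider three families of factors,
$$\check S\subset P\subset M ,$$
consisting of the cluster matrices, the matrices of partitions, and all Boolean matrices (macrostructures).

Fix a family. Method **QFA-0** first subtracts the mean similarity. Each step then chooses $\mathbf R$ in the family and a real $\lambda$ minimizing $\|\mathbf A-\lambda\mathbf R\|$, and replaces $\mathbf A$ by this residual. Method **QFA-1** does the same with $\mathbf A-\lambda\mathbf R-\mu$, where the constant $\mu$ is also fitted. A run is *finite* if some residual is zero.

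We use two facts from Mirkin (1987, Parts 2 and 3). In QFA-0, the best weight for $\mathbf R$ is the mean of $\mathbf A$ over the ones of $\mathbf R$, and the sum of squares then falls by the *gain*
$$\lambda(\mathbf A,\mathbf R)=\lambda^2(\mathbf R,\mathbf R).\tag{1}$$
In either method, an optimal factor with $\lambda>0$ maximizes
$$\sum_{i\ne j}(a_{ij}-\pi)r_{ij},\qquad \pi=\mu+\lambda/2,\tag{2}$$
over the family, with $\pi$ held fixed and $\mu=0$ for QFA-0.

The heuristic ADDI-S starts from a pair of largest similarity. It keeps adding the unit of largest average similarity to the current cluster, as long as that average exceeds half the internal average. By *QFA-0 with ADDI-S* we mean that each step applies the heuristic to the residual and to its negative, and keeps the cluster with the larger gain.

**Theorem 1** *Consider QFA-0 or QFA-1 with exact minimization over any one of $\check S$, $P$, $M$, or QFA-0 with ADDI-S. Allow weights of either sign and any rule for ties. There exist $N$ and symmetric nonnegative integer $N\times N$ matrices $\mathbf A_0,\mathbf A_1$ such that no algorithm decides, given a rational $\alpha\ge0$, whether the run on $\mathbf A_0+\alpha\mathbf A_1$ is finite.*

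The proof occupies Parts 2–5. Signed weights are the setting of Mirkin's convergence theorem. In describing the algorithm, however, he concentrates on positive weights, and then the situation is different.

**Theorem 2** *Let QFA-0 use only positive weights and stop when no positive entry remains. Suppose each gain is at least the square of the current largest entry, as it is under exact minimization over $\check S$, $P$, or $M$. Then there are fewer than $N^5$ steps.*

**Proof** Let $a_t>0$ be the largest entry before step $t$. Entries never increase, so neither does $a_t$. By (1), $\lambda_t\ge a_t/N$. Charge step $t$ to a cell of its factor with the smallest entry. That entry is at most $\lambda_t$. It also exceeds $-N^2a_t$, because the sum over the factor is positive.

Suppose step $t$ charges a cell for the $(j+2)$-nd time. The cell was nonpositive after its first charge, and each of the next $j$ charges lowered it by at least $a_t/N$. Hence $j<N^3$, and there are at most $N(N-1)(N^3+1)<N^5$ steps. Q.E.D.

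## 2. A Linear System with Comparisons

A *machine* has finitely many states, including a halting state $q_*$, and two stacks of bits padded below with zeros. In a state $q\ne q_*$ it removes the top bit $s$ of stack number $i(q)$. It then pushes words onto the stacks and enters a state $q'$, with the words and $q'$ determined by $(q,s)$. Such machines simulate Turing machines with polynomial slowdown, the two stacks holding the two halves of the tape.

Fix a machine and an integer $g\ge4$. Code a stack $s_0s_1\dots$, read from the top, by
$$\sum_{l\ge0}s_l(32g^2)^{-l}\in\left[s_0,\ s_0+\frac1{16g^2}\right].$$
Let $v=(v_0,v_1,v_2)$, where $v_0=1$ and $v_1,v_2$ are the two codes. A machine step takes $v$ to $M_{qs}v$ for a rational matrix $M_{qs}$.

Call a vector *spread* if its coordinates are positive and any two differ by a factor greater than $g$. Suppose the coordinates of a spread vector $c$ are grouped in pairs. Let $U(c)$ be the matrix that has, for each pair, a one in the row of the larger coordinate and the column of the smaller, and zeros elsewhere. Consider the system $(\xi,c)\mapsto(\xi',c')$ given by
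$$\begin{aligned}
\xi'&=L\xi+Kc,\\
(I-\eta^5U^{\mathsf T})c'+\eta^5E\xi'&=(U+\beta\eta I)c+E\xi,\qquad U=U(c).
\end{aligned}\tag{3}$$
Since $U^2=0$, the next state is uniquely determined. The terms containing $\eta$ are the side effects that symmetry will produce in Part 3. We write $e$ for the first coordinate vector in any dimension.

**Lemma 1** *There are positive integers $\beta,\Delta$ with the following property. For each positive integer $\Theta$ there are matrices $L,K,E$ whose entries are rational functions of $\eta$ over $\mathbb Q$ without a pole at $0$. Their sizes, and $K$ itself, do not depend on $\Theta$. For all sufficiently small $\eta\ge0$:*

*(a) The matrix $\Omega=\beta I-K^{\mathsf T}K$ is positive definite.*

*(b) Started from a certain linear function of the initial vector $v$, rational when $\eta$ is rational, system (3) reaches zero if and only if the machine halts. If the machine takes $\tau$ steps, the system takes $3\tau+1$.*

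*(c) In every nonzero state of such a run, $c$ is spread with coordinates in $[1/\Delta,\Delta]$, and*
$$e^{\mathsf T}\xi=\Theta,\qquad \|\xi-\Theta e\|\le\Delta,\qquad \|E\xi\|\le\Delta .$$

**Proof** We first prescribe the values of $c$ and $E\xi$, and then choose the matrices to produce them.

Give $c$ one pair of coordinates for each $(q,j)$ with $q\ne q_*$ and $j=0,1,2$. Number the pairs, and express all values in the $p$-th pair in units of $(50g^3)^p$. Define linear maps $G$ and $C_q$ as follows. Every pair of $Gv$ is $(8gv_0,\ v_0)$. Pair $(q,j)$ of $C_qv$ is
$$\left(v_0+v_j,\ \frac{v_0}{4g}+4g\,v_{i(q)}\right).\tag{4}$$
All other pairs of $C_qv$, and all pairs of $C_{q_*}v$, are $(v_0,\ v_0/(4g))$.

The first number in (4) lies in $[1,3]$. The second lies in $[1/(4g),1/(2g)]$ if the top bit is $s=0$, and in $[4g,5g]$ if $s=1$. Thus $U(C_qv)$ is a matrix $U_{qs}$ depending only on $q$ and $s$. We have $U_{q0}=U_0$, where $U_0$ corresponds to the first coordinate being larger in every pair.

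Put $G_q=G$ for $q\ne q_*$, and $G_{q_*}=-(U_0+\beta\eta I)C_{q_*}$. Write $(X,Y)\xrightarrow{U}(X',Y')$ for the equation
$$(I-\eta^5U^{\mathsf T})X'+\eta^5Y'=(U+\beta\eta I)X+Y .$$
For $q\ne q_*$ and $s=0,1$, determine $C_{qs},D_{qs},G_{qs}$ from
$$(C_q,G)\xrightarrow{U_{qs}}(C_{qs},G)\xrightarrow{U_0}(D_{qs},G_{qs})\xrightarrow{U_0}(C_{q'}M_{qs},\,G_{q'}M_{qs}).\tag{5}$$
This is a square linear system. At $\eta=0$ its unique solution is
$$C_{qs}=U_{qs}C_q+G,\qquad D_{qs}=U_0C_{qs}+G,\qquad G_{qs}=C_{q'}M_{qs}-U_0D_{qs}.$$
The solution is therefore a rational function of $\eta$ without a pole at $0$.

The map $c\mapsto U(c)c+Gv$ sends a pair $(a,b)$ to $(8g+b,1)$ if $a>b$, and to $(8g,1+a)$ if $a<b$. So at $\eta=0$, for $v$ with top bit $s$, each pair of $C_{qs}v$ and $D_{qs}v$ lies in $[8g,9g]\times[1,4]$. Allowing for the units, any two coordinates within one of $C_qv$, $C_{qs}v$, $D_{qs}v$ differ by a factor of at least $4g/3$. The codes $v$ are bounded. Hence for small $\eta$ all these vectors are spread, and their comparison matrices are the ones used in (5).

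Next introduce a label $q$ for every state, and labels $\bar q,q0,q1$ for every $q\ne q_*$. The vector $\xi$ has a first coordinate and three further coordinates for each label. For a label $\sigma$, let $\iota_\sigma v$ have $\Theta v_0$ in the first coordinate, $v$ in the coordinates of $\sigma$, and zeros elsewhere.

Form a matrix $X$ by placing the matrices $C_{q1}-C_{q0}$ side by side, and form $Y$ in the same way from $\iota_{q1}-\iota_{q0}$. At $\eta=0$, the vector $(C_{q1}-C_{q0})v$ vanishes outside the three pairs $(q,j)$. Its second coordinates in those pairs are the independent forms $v_0+v_j$. Hence $X$ has full column rank near $\eta=0$. Put $K=Y(X^{\mathsf T}X)^{-1}X^{\mathsf T}$, so that
$$\iota_{q0}-KC_{q0}=\iota_{q1}-KC_{q1}.\tag{6}$$
The number $\Theta$ cancels in $Y$. Also, the value of $K$ at $\eta=0$ does not involve $\beta$, so we can now fix $\beta$ large enough for (a).

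The vector $e$ and the columns of all the $\iota_\sigma$ form a basis. Define $Le=0$, $Ee=0$, and
$$E\iota_q=G_q,\qquad E\iota_{\bar q}=G,\qquad E\iota_{qs}=G_{qs}.$$
Put $L\iota_{q_*}=-KC_{q_*}$, and for $q\ne q_*$ put
$$L\iota_q=\iota_{\bar q}-KC_q,\qquad L\iota_{\bar q}=\iota_{q0}-KC_{q0},\qquad L\iota_{qs}=\iota_{q'}M_{qs}-KD_{qs}.$$
By (5) and (6), system (3) performs one machine step in three of its own:
$$(\iota_qv,C_qv)\mapsto(\iota_{\bar q}v,C_{qs}v)\mapsto(\iota_{qs}v,D_{qs}v)\mapsto(\iota_{q'}M_{qs}v,\ C_{q'}M_{qs}v).$$
It sends $(\iota_{q_*}v,C_{q_*}v)$ to zero. This proves (b). The maps in (5) do not depend on $\Theta$, so one bound $\Delta$ gives (c). Q.E.D.

## 3. Realization by Symmetric Relaxation

Let $W=\{w_{tl}\}$ be a symmetric $k\times k$ matrix with zero diagonal. A *relaxation step* finds the coordinate $y_t$ of largest absolute value in $y\ne0$ and replaces it by
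$$y_t'=\sum_l w_{tl}y_l .\tag{7}$$
This is a form of Southwell's (1940) relaxation for the equations $(I-W)y=0$. Call $y\ne0$ *$\delta$-dominated* if $\sum_{l\ne t}|y_l|\le\delta|y_t|$.

For the application we need three things at once: arbitrarily small couplings, an arbitrarily wide margin in every choice, and exact arrival at zero.

**Lemma 2** *For every machine and every $\delta>0$ there are a rational $W$ as above, with $\sum_{t,l}|w_{tl}|\le\delta$, and a rational linear map $v\mapsto y$ with the following properties. For every initial code $v$, all nonzero vectors in the relaxation from $y$ are $\delta$-dominated. The relaxation reaches zero if and only if the machine halts. If the machine takes $\tau$ steps, the relaxation takes $k(3\tau+1)$.*

**Proof** Apply Lemma 1 with $g\ge\max(4,1+1/\delta)$, so that spread vectors are $\delta$-dominated. We shall choose $\Theta$ large, and then $\eta>0$ small and rational.

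*Five blocks.* Let $\Pi=(0\ \ I)$ delete a first coordinate, and set
$$F=\begin{pmatrix}e^{\mathsf T}\\ E-\eta K^{\mathsf T}L\end{pmatrix},\qquad 
\Gamma_4=\begin{pmatrix}1&0\\0&\Omega^{-1}\end{pmatrix},\qquad 
V=\eta I+\eta^3F^{\mathsf T}\Gamma_4F+\eta^5L^{\mathsf T}L,$$
$$H=I-\eta^3(L^{\mathsf T}-V),\qquad \Gamma_0=(1-\eta^2)I-\eta^5V .$$
Let $\Gamma_1,\Gamma_2,\Gamma_3$ be identity matrices. All the $\Gamma_b$ are symmetric and positive definite for small $\eta$, and
$$\Gamma_0+\eta^2H=I-\eta^5L^{\mathsf T}.\tag{8}$$
Represent a state $(\xi,c)$ by five blocks,
$$u_0=u_1=u_3=\xi,\qquad u_2=c,\qquad u_4=F\xi+\eta\Gamma_4^{-1}\Pi^{\mathsf T}c,$$
and represent the next state by $u_0',\dots,u_4'$ in the same way. Define seven couplings:
$$\begin{gathered}
B_{01}=L-V,\qquad B_{02}=\Gamma_0K-\eta^4F^{\mathsf T}\Pi^{\mathsf T},\qquad B_{12}=HK,\qquad B_{13}=HL,\\
B_{24}=\Pi,\qquad B_{30}=I-\eta(HL)^{\mathsf T},\qquad B_{40}=\Gamma_4F .
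\end{gathered}$$
We claim that (3) implies
$$\begin{aligned}
\Gamma_0u_0'&=B_{01}u_1+B_{02}u_2+\eta B_{30}^{\mathsf T}u_3+\eta^3B_{40}^{\mathsf T}u_4,\\
u_1'&=B_{12}u_2+B_{13}u_3+\eta^3B_{01}^{\mathsf T}u_0',\\
u_2'&=B_{24}u_4+\eta B_{02}^{\mathsf T}u_0'+\eta^3B_{12}^{\mathsf T}u_1'+Uu_2+\eta^5U^{\mathsf T}u_2',\\
u_3'&=B_{30}u_0'+\eta B_{13}^{\mathsf T}u_1',\\
\Gamma_4u_4'&=B_{40}u_0'+\eta B_{24}^{\mathsf T}u_2'.
\end{aligned}\tag{9}$$

On the right of the first line, the coefficient of $c$ is $\Gamma_0K$. The coefficient of $\xi$ is $(I-\eta^5L^{\mathsf T}-\eta^2H)L$, which equals $\Gamma_0L$ by (8). The right side of the second line is $(H+\eta^3B_{01}^{\mathsf T})\xi'=\xi'$.

In the third line, the first term is $E\xi-\eta K^{\mathsf T}L\xi+\eta\Omega c$. By (8), the next two terms sum to $\eta K^{\mathsf T}\xi'-\eta^5E\xi'$. These three terms total $E\xi-\eta^5E\xi'+\beta\eta c$, so the line is the second equation of (3). The last two lines follow directly from the definitions.

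*Coordinates within a block.* Put $J_2=I$. For $b\ne2$, let $d_b$ be the dimension of $u_b$, and fix a spread unit vector $\omega_b$ of dimension $4d_b$. There is a rational $4d_b\times d_b$ matrix $J_b$ with
$$J_b^{\mathsf T}J_b=\Gamma_b,\qquad \bigl\|\,J_be/\|J_be\|-\omega_b\bigr\|<\eta .$$
To get the first condition, diagonalize $\Gamma_b$ by a rational congruence and write each diagonal entry as a sum of four rational squares. To get the second, multiply on the left, if necessary, by a rational reflection close to the reflection that takes $J_be/\|J_be\|$ to $\omega_b$.

For fixed $\Theta$ and $\eta\to0$ we have $\Gamma_0\to I$, $J_be\to\omega_b$, and $u_4=(\Theta,E\xi)+O(\eta)$. By Lemma 1(c), uniformly over nonzero states,
$$\|J_bu_b-\Theta\omega_b\|\le\Delta\max\bigl(1,\|\Omega^{-1}\|^{1/2}\bigr)+o(1)\qquad(b\ne2).$$
The leading term does not depend on $\Theta$, and being spread is an open condition. We can therefore fix $\Theta$ so that, for all small $\eta$, each of the five vectors $J_bu_b$ is spread. Their coordinates then lie between two positive constants independent of $\eta$.

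*The matrix $W$.* For each of the seven couplings $B_{ba}$, let $\ell\in\{3,4\}$ be the residue of $b-a$ modulo 5, and define blocks
$$W_{ba}=\eta^{\ell}J_b\Gamma_b^{-1}B_{ba}\Gamma_a^{-1}J_a^{\mathsf T},\qquad W_{ab}=W_{ba}^{\mathsf T}.$$
In $W_{22}$, join the two coordinates of each pair by the entry $\eta^5$. All remaining entries are zero. The order $k$ is fixed and $W=O(\eta^3)$, so $\sum|w_{tl}|\le\delta$ for small $\eta$.

We show by induction that after $kr$ steps, block $b$ of $y$ is $\eta^{5r+b}J_bu_b$, where the $u_b$ represent the $r$-th state of (3). The case $r=0$ defines the initial vector.

Consider any vector in which each coordinate has either this old value or its proposed new value from $\eta^{5r+5+b}J_bu_b'$. Nonzero coordinates carrying the same power of $\eta$ belong to one spread vector. Those carrying different powers differ by a factor greater than $g$ when $\eta$ is small. So the vector is zero or $\delta$-dominated. Its largest coordinate is the largest old coordinate of the first block that still has one.

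It remains to check that relaxing blocks $0,1,2,3,4$ in this order produces the proposed values. When block $b$ is relaxed, a coupling $B_{ba}$ contributes
$$\eta^{5r+5+b}J_b\Gamma_b^{-1}B_{ba}\tilde u_a,$$
where $\tilde u_a=u_a'$ for $a<b$ and $\tilde u_a=u_a$ for $a>b$. A coupling $B_{ab}$ with exponent $\ell$ contributes the same expression with $\eta^{2\ell-5}B_{ab}^{\mathsf T}$ in place of $B_{ba}$. These are the $B$-terms of (9).

In each pair of block 2, the larger coordinate moves first and reads the old value of its partner. The partner later reads the new value of the first. This gives the terms $Uu_2$ and $\eta^5U^{\mathsf T}u_2'$. Thus (9) completes the induction, and Lemma 1(b) gives the remaining assertions. Q.E.D.

## 4. Sign Vectors and Absolute Deviations

From now on $W$ is given by Lemma 2, with $\delta\le1/15$. There is a positive integer $h_0$ such that, for every positive multiple $h$ of $h_0$, there are vectors $z^1,\dots,z^k\in\{-1,1\}^{2h}$ with
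$$\sum_i z_i^t=0,\qquad \frac1{2h}\sum_i z_i^tz_i^l=-w_{tl}\quad(t\ne l).\tag{10}$$
Indeed, for each $\epsilon\in\{-1,1\}^k$, let $(z_i^1,\dots,z_i^k)=\epsilon$ at exactly
$$2h\,2^{-k}\Bigl(1-\sum_{t<l}w_{tl}\epsilon_t\epsilon_l\Bigr)$$
positions $i$. These numbers are positive, and $h_0$ is chosen to make them integers.

Put $x(y)=\sum_t y_tz^t$. If $y_t$ dominates $y$, the sign vector of $x(y)$ is $\operatorname{sgn}(y_t)z^t$. By (10), the regression coefficient of $x(y)$ on $z^t$ is $y_t-y_t'$. Subtracting this regression therefore performs the relaxation step (7).

**Theorem 3** *For a list $d=(d_1,\dots,d_N)$ with mean $\bar d$, let*
$$\Phi(d)=(|d_1-\bar d|,\dots,|d_N-\bar d|).$$
*There is an $N$ for which no algorithm decides, given $N$ nonnegative integers, whether iteration of $\Phi$ in exact arithmetic reaches the zero list.*

**Proof** Use a universal machine, put $N=2h$, and let $d_i=|x_i(y)|$. If $y_t$ dominates, then $d_i=\operatorname{sgn}(y_t)z_i^tx_i(y)$. Hence $\bar d=\operatorname{sgn}(y_t)(y_t-y_t')$ and
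$$|d_i-\bar d|=|x_i(y)-(y_t-y_t')z_i^t| .$$
Thus $\Phi$ follows the relaxation, and it reaches zero exactly when the machine halts. Clearing denominators in the initial list does not affect this. Q.E.D.

The same vectors serve for QFA-1 with macrostructures. Choose $N$ and $h$ with $N(N-1)/2=2h$, and write $x(y)$ into the cells of a symmetric matrix $\mathbf A(y)$. Scale so that the dominant coordinate is $y_t=1$.

The fit by $z^t$ has mean squared error at most $\delta^2$. An optimal fit $\lambda\mathbf R+\mu$ takes at most two values. One of them is within $3\delta$ of $1$, since otherwise half the cells would have errors exceeding $2\delta$. Likewise the other is within $3\delta$ of $-1$. Each cell receives the nearer value, so the optimal factor divides the cells according to $z^t$. Consequently, each step of QFA-1 over $M$ is one relaxation step.

## 5. Additive Clusters and the Main Theorem

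For the remaining methods, take a *pool* of $2h$ units carrying the vectors (10), a *core* of $\kappa$ units, and possibly some further units. Let $S_t^\pm$ consist of the core and the pool units with $z_i^t=\pm1$. Each such cluster has $n=h+\kappa$ units.

For QFA-0, take $\kappa=0$, $N=2h$, and $\mathbf T_t^\pm=\mathbf R(S_t^\pm)$.

For QFA-1, let $\mathbf T_t^\pm$ be $\mathbf R(S_t^\pm)$ minus its mean. We choose the sizes to make the two centered matrices orthogonal. By the theory of Pell's equation, $p^2-2h^2=1$ has arbitrarily large solutions with $h_0\mid h$. For such a solution put $\kappa=(p+1)/2$ and $N=2h+\kappa+p$. Then
$$\kappa(\kappa-1)=\frac{h^2}2,\qquad n(n-1)=\frac{h(2p+3h)}2,\qquad N(N-1)=\frac{(2p+3h)^2}2 .$$
Centering thus subtracts $[n(n-1)]^2/[N(N-1)]=\kappa(\kappa-1)$ from each scalar product of these cluster matrices. As $N$ grows,
$$n/N\to\nu=\sqrt2-1,\qquad \kappa/N\to\nu^2 .$$

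In both constructions, with $\theta=h(n+\kappa-1)$ and $l\ne t$,
$$(\mathbf T_t^+,\mathbf T_t^-)=0,\qquad \|\mathbf T_t^\pm\|^2=\theta,\qquad (\mathbf T_t^\pm,\mathbf T_l^+-\mathbf T_l^-)=\mp w_{tl}\theta .\tag{11}$$
For the last identity, let $a=|S_t^+\cap S_l^+|$ and $b=|S_t^+\cap S_l^-|$. Then $a+b=n+\kappa$ and $a-b=-hw_{tl}$, and the scalar product is $(a-b)(a+b-1)$. The other sign is treated in the same way.

We must show that no other factor can interfere. In the next lemma we omit the index $t$ and write $\mathbf R^\pm=\mathbf R(S^\pm)$.

**Lemma 3** *There are absolute constants $\delta_0>0$ and $N_0$ such that the following holds for $\delta\le\delta_0$ and $N\ge N_0$. Consider any method of Theorem 1 except QFA-1 over $M$. Let $\mathbf D$ be a linear combination of the $\mathbf T_l^\pm$ whose coefficients have total absolute value at most $3\delta$.*

*(a) On the residual $\mathbf T^+-\mathbf T^-+\mathbf D$, the method selects $\mathbf R^+$ or $\mathbf R^-$.*

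*(b) On the residual $\mathbf T^++\mathbf D$, it selects $\mathbf R^+$.*

**Proof for QFA-0** We use only that the entries of $\mathbf D$ lie in $[-1/5,1/5]$, and that its positive and negative parts each sum to at most $\theta/5$. In both cases the residual lies in $[4/5,6/5]$ on $S^+\times S^+$ and is at most $1/5$ elsewhere. Its positive entries sum to at most $6\theta/5$.

Take the best factor of positive weight $\lambda$ in the whole family $M$. Its gain is at least that of $\mathbf R^+$, hence at least $16\theta/25$. By (1), $8/15\le\lambda\le6/5$. The threshold $\lambda/2$ therefore lies strictly between $1/5$ and $4/5$, and (2) forces the factor to be $\mathbf R^+$.

In case (a), the best factor of negative weight is $\mathbf R^-$, by symmetry. In case (b), a factor of negative weight has gain at most $\theta/25$ and cannot be chosen. This proves the assertion for $M$, and hence for $P$ and $\check S$, which contain $\mathbf R^\pm$.

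ADDI-S starts inside $S^+$. While its cluster stays inside $S^+$, its threshold lies in $[2/5,3/5]$. So it adds every unit of $S^+$ and no other. In case (a) it likewise finds $S^-$ from the negated residual. The heuristic therefore makes an optimal choice.

**Proof for QFA-1** It suffices to treat $P$. If the assertion fails, there is a sequence of counterexamples with $\delta\to0$ and $N\to\infty$. We pass to subsequences whenever a limit is needed.

Write the residual as $\mathbf A_*+\mathbf D$. Let $\mathbf R$ be an optimal partition matrix and $\tilde{\mathbf R}$ its centered version. The method maximizes $|(\mathbf A_*+\mathbf D,\tilde{\mathbf R})|/\|\tilde{\mathbf R}\|$. Since $\|\mathbf D\|=o(N)$, comparison with $\mathbf R^+$ gives
$$\frac{|(\mathbf A_*,\tilde{\mathbf R})|}{\|\tilde{\mathbf R}\|}\ge\|\mathbf T^+\|-o(N)=N\bigl(\nu\sqrt{1-\nu^2}-o(1)\bigr).\tag{12}$$
Let $s^2$, with $s\ge0$, be the limiting proportion of ones in $\mathbf R$. The entries of $\mathbf A_*$ lie in $[-1,1]$, and the absolute values of the entries of $\tilde{\mathbf R}$ sum to $2\|\tilde{\mathbf R}\|^2$. The left side of (12) is therefore at most $2\|\tilde{\mathbf R}\|$, so $0<s<1$. We first show that, up to the symmetry in (a), $\mathbf R$ and $\mathbf R^+$ differ in $o(N^2)$ cells.

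In case (b), inequality (12) says that the correlation of these two Boolean matrices tends to $\pm1$. Thus $\mathbf R$ agrees, outside $o(N^2)$ cells, with $\mathbf R^+$ or with its complement. The second alternative would give $s^2=1-\nu^2$, and hence a class of at least $(1-\nu^2-o(1))N$ units. That class would meet $S^+$ in a positive proportion of the units, which is a contradiction.

In case (a), we may assume by symmetry that $(\mathbf A_*,\mathbf R)>0$. Let $Z$ be the limit of $(\mathbf R^+-\mathbf R^-,\mathbf R)/N^2$. By (12),
$$Z\ge\nu\sqrt{1-\nu^2}\;s\sqrt{1-s^2}.\tag{13}$$
Let $m^2$ be the limit of $(\mathbf R^+,\mathbf R)/N^2$, with $0\le m\le\min(s,\nu)$. List the sizes of the intersections of the classes with $S^+$. This list has Euclidean norm $(m+o(1))N$. The corresponding list for the core differs from it in norm by at most $h$, and the core lies in $S^-$. Hence
$$Z\le\psi(m),\qquad \psi(m)=m^2-\max(0,\ m-\nu+\nu^2)^2 .$$
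The ratio $\psi(m)/m$ is strictly increasing, and $\psi(\nu)=\nu^2(1-\nu^2)$. Three ranges of $s$ now contradict (13).

(i) If $s<\nu$, then $Z\le\psi(s)<s\nu(1-\nu^2)$, which is below the right side of (13).

(ii) If $\nu<s<\sqrt{1-\nu^2}$, the right side of (13) exceeds $\psi(\nu)$.

(iii) If $s\ge\sqrt{1-\nu^2}$, let $r$ be the limiting proportion of units outside the largest class. Then $1-r\ge s^2$ and $2r(1-r)\le1-s^2$. Since $\mathbf A_*$ sums to zero, $(\mathbf A_*,\mathbf R)$ is at most the number of zeros of $\mathbf R$ in $S^-\times S^-$. Thus $Z\le2r\nu\le\nu(1-s^2)/s^2$. This is below the right side of (13), because $\sqrt{1-s^2}\le\nu<(1-\nu^2)^2\le s^3\sqrt{1-\nu^2}$.

So $s=\nu$, and (13) then gives $m=\nu$, as required.

In both cases, therefore, one class $S$ differs from $S^+$ in $o(N)$ units, and every other class has $o(N)$ units. The internal and external means tend to $1-\nu^2$ and $-\nu^2$. Hence $\lambda\to1$, and the threshold in (2) tends to $1/2-\nu^2$, which lies strictly between $0$ and $1-\nu$.

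Every unit of $S^+$ has average similarity at least $1-\nu-o(1)$ to $S$, while every entry outside $S^+\times S^+$ is at most $o(1)$. Moving a unit of $S^+\setminus S$ into $S$ would increase (2), since it gains order $N$ and loses $o(N)$. Separating any unit outside $S^+$ from a class with other members would also increase (2). Thus $\mathbf R=\mathbf R^+$ for large $N$, contrary to the choice of the sequence. Q.E.D.

**Proof of Theorem 1** Take a universal machine whose input is placed on the first stack, so that initially $v=(1,\alpha,0)$. Fix $\delta\le\min(\delta_0,1/15)$, then $W$ by Lemma 2, and then a sufficiently large $N$. For QFA-1 over $M$, use the matrix $\mathbf A(y)$ of Part 4. Otherwise put
$$\mathbf A(y)=\sum_t y_t(\mathbf T_t^+-\mathbf T_t^-).$$
This matrix has mean zero, and it is nonzero when $y$ is dominated.

Let $y_t$ be the dominant coordinate. By Lemma 3(a), applied to $\mathbf A(y)/y_t$, the method selects one of $S_t^\pm$. By (11), its weight is $\pm(y_t-y_t')$. Since $|y_t'|\le\delta|y_t|$, Lemma 3(b), with the signs exchanged if necessary, shows that the next step selects the other cluster. The two matrices $\mathbf T_t^\pm$ are orthogonal, so the second weight is the negative of the first. The two steps together replace $y_t$ by $y_t'$, whichever cluster came first.

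For every method, then, the run on $\mathbf A(y)$ is finite exactly when the machine halts. The initial matrix has the form $\mathbf A_0+\alpha\mathbf A_1$ with $\mathbf A_0,\mathbf A_1$ rational. Multiply both by a common denominator, and add integer constants to make them nonnegative. Neither operation changes the sequence of factors or its finiteness. Q.E.D.

**Corollary** *Fix a method and the corresponding $N$ from Theorem 1, and resolve ties lexicographically. For symmetric nonnegative integer $N\times N$ matrices, the length of a finite run is not bounded by any computable function of the largest entry. Deciding, from the matrix and a number $m$ written in binary, whether the residual vanishes within $m$ steps is EXPTIME-complete.*

**Proof** A computable bound would decide finiteness. For the second assertion, each step applies one of finitely many rational linear maps. The number of digits thus grows at most linearly, and $m$ steps can be simulated in time exponential in the input length.

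For hardness, take any language in EXPTIME, and a Turing machine that halts in exponential time on its members and runs forever on other words. Choose the universal machine above to have polynomial slowdown. An input word then gives a matrix with polynomially many digits, and a halting computation of $\tau$ steps gives a run of at most $2k(3\tau+1)$ steps. A suitable $m$ therefore has polynomially many digits. Q.E.D.

## 6. An Illustrative Example

The mechanism of Part 5 can be seen on 14 units. Let
$$x=(8,8,8,6,6,6,6,-6,-6,-6,-6,-8,-8,-8),\qquad a_{ij}=8+(x_i+x_j)/2 .$$
Then $x=7z^1+z^2$, where $z^1$ is the sign vector of $x$, and (10) holds with $w_{12}=1/7$. After the mean is subtracted, the matrix is $\mathbf A(y)$ with $y=(7,1)$. The relaxation runs
$$(7,\ 1)\to(1/7,\ 1)\to(1/7,\ 1/49)\to\cdots .$$
The bounds on $\mathbf D$ used for QFA-0 in Lemma 3 hold at every step, because $1/7+1/49<1/5$. Table 1 gives the first factors, up to the order within each tied pair.

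TABLE 1

| Step | Members | Weight | Factor variance, % |
|---|---|---|---|
| 1 | 1–7 | 48/7 | 48.98 |
| 2 | 8–14 | −48/7 | 48.98 |
| 3 | 1–3, 8–11 | 48/49 | 1.00 |
| 4 | 4–7, 12–14 | −48/49 | 1.00 |

These four factors explain 99.96% of the variance. The residual is exactly $1/49$ of the centered data, so the same four clusters recur forever. A computation in limited precision could easily report this run as finite.

## Conclusion

With signed weights, geometric convergence of QFA-0 and QFA-1 is compatible with arbitrary computation in the sequence of factors. This is so in all three families for which Mirkin established convergence. Recalculating the weights, as in QFA-2, restores a bound on the number of steps that depends only on $N$. So does restricting QFA-0 to positive weights, at the cost of an exact fit.

The undecidability concerns exact termination. It does not affect the rule of stopping once a prescribed share of the variance, below 100%, has been explained. We have not treated ordered partitions, and our values of $N$ are very large. It remains open how small $N$ can be, already for the map of Theorem 3.
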